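# Fast Rates for Low-Rank Logit Models without a Curvature Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction under log-loss from $N$ random observations of an $m\times n$ logit matrix with rank $r$ and entries bounded by $\alpha$. One-bit matrix completion is the basic example. The known guarantees for tractable estimators are either slow, of order $\alpha\sqrt{r(m+n)/N}$, or fast but exponential in the range of the logits, of order $e^{\Theta(\alpha)}r(m+n)/N$. We give a polynomial-time estimator whose excess log-loss is, up to a logarithm,
$$\alpha^2\,(C\alpha/r)^r\,\frac{m+n}{N},\qquad r\le\alpha .$$
For every fixed rank this is the fast rate with polynomial dependence on $\alpha$. No incoherence, eigenvalue gap or randomness of the factors is assumed. The result covers every natural exponential family supported in $[0,1]$, as well as log-bilinear models of co-occurrence data. We also show that nuclear norm regularized maximum likelihood cannot satisfy such a bound, however it is tuned, even at rank one.

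## 1 Introduction

A low-rank logit model describes interactions between two sets of objects through a low-rank matrix of natural parameters. Such models are used for binary preferences, test responses, network links and word co-occurrences. In these applications some outcomes are nearly certain while others are close to coin flips. When probabilities range over powers of the dimension $d=m+n$, the bound $\alpha$ on the logits is of order $\log d$.

Two kinds of guarantees are available for tractable estimators. Davenport et al. (2014) and Cai and Zhou (2013) bound the excess log-loss of one-bit matrix completion by order $\alpha\sqrt{rd/N}$. The fast rate $rd/N$ was obtained, up to logarithms, by Gunasekar et al. (2014), Lafond (2015), Klopp et al. (2015) and Alquier et al. (2019). Their bounds divide by the smallest curvature of the likelihood on $[-\alpha,\alpha]$, which is of order $e^{-\alpha}$ for the logistic link. For $\alpha\asymp\log d$ they therefore lose a power of $d$.

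This loss is not statistical. Averaging over a net of low-rank matrices gives expected risk $O(rd\log(\alpha rN)/N)$ (Yang and Barron, 1999), but takes exponential time. Our *first question* is whether a polynomial-time estimator can attain the fast rate with polynomial dependence on $\alpha$. We know of no earlier estimator that does so for every fixed rank.

The analogous problem for logistic regression was raised by McMahan and Streeter (2012). Foster et al. (2018) solved it by improper prediction with a log-concave posterior, a method that does not extend to the nonconvex set of low-rank matrices. Curvature constants also occur in matrix completion with other exponential families (Gunasekar et al., 2014; Lafond, 2015). Our *second question* is whether one method can remove them for ratings and co-occurrence data as well. Our *third question* is whether a new estimator is needed at all, or only a better analysis of nuclear norm regularization.

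We answer the first two questions positively for every fixed rank. The dependence on $\alpha$ is $\alpha^{r+2}$, and it is $e^{o(\alpha)}$ whenever $r=o(\alpha)$. In particular, the risk is $d^{1+o(1)}/N$ when $\alpha=O(\log d)$, $r=o(\log d)$ and $N$ is polynomial in $d$. We obtain no improvement in the worst case when $r$ is of order $\alpha$ or larger. For the third question, we give a rank-one instance on which nuclear norm regularization has risk at least $d^{-1/2-o(1)}$, while our estimator has risk at most $d^{-1+o(1)}$.

Our main tool is a step that improves any given estimate. The step (a) uses the estimate to partition the matrix into rectangles on which the curvature appears nearly constant, and (b) fits each rectangle with its own regularization level. Some entries are placed in the wrong rectangle. We show that they contribute only the geometric mean of the old risk and the target risk. Hence $O(\log\log N)$ steps suffice, starting from the zero matrix, and the correct partition never has to be identified.

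### 1.1 Notations and Preliminaries

The $i$th row of $M$ is $M^{(i)}$. We write $\|M\|_*$, $\|M\|_{\rm op}$ and $\|M\|_F$ for the nuclear, spectral and Frobenius norms, and $\|M\|_\infty=\max_{ij}|M_{ij}|$. The factorization norm is
$$\gamma_2(M)=\min_{M=UV^\top}\ \max_i\|U^{(i)}\|_2\ \max_j\|V^{(j)}\|_2 .$$
The letters $C,c$ denote positive absolute constants. Appendix A.3 states the published inequalities that we use.

Throughout, $G:\mathbb R\to\mathbb R$ is smooth and strictly convex, $g=G'$, and $w=G''$.

**Definition 1 (Bregman divergence).** $B(x,\theta)=G(x)-G(\theta)-g(\theta)(x-\theta)$.

**Definition 2 (Mismatch).** For a tolerance $u>0$, let
$$\rho_u(x,y)=\max\{w(x),w(y)\}\,\mathbf 1\{|x-y|>u\}.$$
For two vectors or matrices of the same shape, $\rho_u$ denotes the sum over their entries.

## 2 Low-Rank Logit Models

Let $\Theta^*\in\mathbb R^{m\times n}$ be unknown. We observe $N\ge4$ independent triples $(i_s,j_s,Y_s)$ from one of two models.

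**Model A (uniformly sampled entries).** Fix a probability measure $\nu$ on $[0,1]$ that is not a point mass, and let $G(\theta)=\log\int e^{\theta y}\,d\nu(y)$. The pair $(i_s,j_s)$ is uniform on $[m]\times[n]$. Given that it equals $(i,j)$, the response $Y_s$ has density $\exp(\Theta^*_{ij}y-G(\Theta^*_{ij}))$ with respect to $\nu$. Its mean is $g(\Theta^*_{ij})$ and its variance is $w(\Theta^*_{ij})$.

**Model B (co-occurrences).** Let $G(\theta)=e^\theta$. The pair $(i_s,j_s)$ equals $(i,j)$ with probability $p^*_{ij}=e^{\Theta^*_{ij}}/(mn)$, where these numbers sum to one. We set $Y_s=1$.

### 2.1 Applications

**Binary data.** Taking $\nu$ uniform on $\{0,1\}$ in Model A gives one-bit matrix completion with the logistic link.

**Ratings.** Other choices of $\nu$ give binomial responses and adjacent-category rating models, after the scale is mapped to $[0,1]$.

**Embeddings.** Model B includes the log-bilinear distributions $p^*_{ij}\propto\exp(\langle u_i,v_j\rangle+a_i+b_j)$. The rank of $\Theta^*$ exceeds the embedding dimension by at most two.

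### 2.2 Log-loss

The risk of a matrix $X$ is
$$\mathcal D(X)=\frac1{mn}\sum_{ij}B(X_{ij},\Theta^*_{ij}).$$
In Model A this is the excess log-loss on a new observation, that is, the average Kullback–Leibler divergence from the true response distribution to the predicted one.

In Model B, put $z=\sum_{ij}e^{X_{ij}}/(mn)$ and $p_{ij}=e^{X_{ij}}/(mnz)$. Then
$$\mathcal D(X)=\mathrm{KL}(p^*\|p)+z-1-\log z\ \ge\ \mathrm{KL}(p^*\|p).$$

Both models satisfy $|w'|\le w$. In Model A this holds because $w'$ is the third central moment of a variable in $[0,1]$. This is the generalized self-concordance of Bach (2010), and we use it through the following lemma.

**Lemma 1.** *For all real $x,y,z,\theta$ and all $u,v>0$:*

1. $w(x)\le e^{|x-y|}w(y)$.
2. $w(\theta)(x-\theta)^2\le(2+|x-\theta|)\,B(x,\theta)$.
3. *If $u\ge1$, then* $\rho_u(x,\theta)\le4B(x,\theta)$.
4. $\rho_{u+v}(x,z)\le e^{v}\rho_u(x,y)+e^{u}\rho_v(y,z)$.
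5. *In Model A,* $(g(x)-g(\theta))^2\le B(x,\theta)/2$.

The proof is in Appendix A.1.

### 2.3 Discussion and directions for future work

Estimating the mean matrix in squared error is easier than predicting under log-loss. Singular value thresholding does it at nearly the fast rate for analytic models of fixed latent dimension (Xu, 2018). Low-rank distributions can also be learned efficiently in total variation (Jain and Orlitsky, 2020). Neither guarantee controls the relative error on rare outcomes, and converting them to log-loss loses a square root.

Our estimator is improper, since its output need not have rank $r$. Fitting several local low-rank models is a familiar device in collaborative filtering (Lee et al., 2013). Here the target has low rank globally, and localization serves to equalize the curvature.

We leave open whether a polynomial-time estimator can attain $\mathrm{poly}(\alpha,r)\,d/N$ for square matrices of growing rank. Our treatment of Model A also uses the fact that the sampling distribution is known. We have not optimized the constants.

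## 3 Main Result and Consequences

We make one assumption on the target.

**Assumption 1.** There are a known integer $r\ge1$ and a known $\alpha\ge1$ such that $\operatorname{rank}(\Theta^*)\le r$ and $\|\Theta^*\|_\infty\le\alpha$.

The estimator has two further parameters: an integer $K\ge1$ and a tolerance $\tau\in[1,\alpha]$. Its risk depends on the *clustering error*
$$q=q_{K,\tau}=\inf\Big\{\frac{\rho_\tau(\Theta^*,M)}{mn}\ :\ M\text{ has at most }K\text{ distinct rows}\Big\}.$$

**Example 1. Arbitrary low-rank matrices.** The rows of $\Theta^*$ lie in a ball of radius $\alpha$ in a subspace of $(\mathbb R^n,\|\cdot\|_\infty)$ of dimension at most $r$. Choose a maximal set of rows with pairwise distances greater than $\tau$. The balls of radius $\tau/2$ around them are disjoint, so by comparing volumes there are at most $(1+2\alpha/\tau)^r$ of them. Every row is within $\tau$ of a chosen row. Thus $q=0$ for $K=\lfloor(3\alpha/\tau)^r\rfloor$.

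**Example 2. Latent classes.** If $\Theta^*$ has at most $k$ distinct rows, then $q=0$ for $K=k$ and $\tau=1$.

### 3.1 The Estimator

Fix a failure probability $\delta\in(0,1)$ and put
$$T=\lceil\log_2\log_2N\rceil,\qquad L=\log\frac{(m+n)^3T}{\delta},\qquad h=e^{10\tau}.$$
One *round* takes a pilot $X$ with $\|X\|_\infty\le\alpha$ and $N'$ fresh observations. It returns a matrix $X^+$ in two steps.

**Step 1: Partition.** Let $c_{ii'}=\rho_{4\tau}(X^{(i)},X^{(i')})$. Solve the linear program
$$\min\sum_{i,i'}c_{ii'}x_{ii'}\quad\text{subject to}\quad\sum_{i'}x_{ii'}=1,\quad0\le x_{ii'}\le y_{i'},\quad\sum_{i'}y_{i'}\le K.\tag{1}$$
We round its solution by the filtering method of Lin and Vitter (1992). Put
$$\bar c_i=\sum_{i'}c_{ii'}x_{ii'},\qquad\mathcal N_i=\{i':c_{ii'}\le2\bar c_i\}.$$
Scan the rows in increasing order of $\bar c_i$. If $\mathcal N_i$ meets the set $\mathcal N_{i'}$ of an earlier center $i'$, put $\kappa(i)=i'$. Otherwise make $i$ a center and put $\kappa(i)=i$.

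Let $W_{ij}$ be $X_{\kappa(i)j}$ rounded toward zero to a multiple of $\tau$. Group the rows by their center. Within each row group, group the columns by their value in $W$. This partitions $[m]\times[n]$ into nonempty rectangles $R=I\times J$. Write $\theta_R$ for the value of $W$ on $R$, and $d_R=|I|+|J|$.

**Step 2: Refit.** Put $\mu_{ij}=g(X_{ij})$ in Model A and $\mu_{ij}=0$ in Model B. Let
$$t=\frac{N'}{mn},\qquad\xi_s=Y_s-\mu_{i_sj_s},\qquad\lambda_R=\sqrt{2th\,w(\theta_R)\,d_RL}+2L .$$
On each rectangle $R$, let $X^+$ minimize, to within an additive error of one,
$$t\sum_{(i,j)\in R}\big(G(\Theta_{ij})-\mu_{ij}\Theta_{ij}\big)-\sum_{s:(i_s,j_s)\in R}\xi_s\Theta_{i_sj_s}+\lambda_R\|\Theta\|_*\tag{2}$$
over all $\Theta\in\mathbb R^{I\times J}$ with $\|\Theta\|_\infty\le\alpha$ and $\gamma_2(\Theta)\le\alpha\sqrt r$.

The loss in (2) is the known-design loss of Koltchinskii et al. (2011) and Lafond (2015), with $\mu$ as a control variate.

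**Iteration.** Start from $X_0=0$. For $k=1,\dots,T$, obtain $X_k$ from $X_{k-1}$ by one round with $N_k=\lfloor2^{k-T-1}N\rfloor$ fresh observations. Return $\widehat\Theta=X_T$.

Each round solves one linear program with $O(m^2)$ variables and at most $mn$ convex programs with semidefinite-representable constraints. Given the ability to evaluate $G$, $g$ and $w$, the running time is polynomial in $m,n,N,\alpha$ and $\log(1/\delta)$. The degree of the polynomial does not depend on $r$ or $K$.

### 3.2 Main Results

**Theorem 1.** *Suppose Assumption 1 holds in Model A or Model B. Let*
$$\varepsilon=2^{19}e^{20\tau}\alpha^2r\,\Big(\frac{\alpha m}{\tau}+Kn\Big)\frac LN .$$
*With probability at least $1-\delta$,*
$$\mathcal D(\widehat\Theta)\le8\big(\varepsilon+\sqrt{\varepsilon\,q_{K,\tau}}\big).$$

No lower bound on $w$ appears, and the constants do not depend on $\nu$. The exponential factor involves only the tolerance $\tau$, which we are free to choose.

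### 3.3 Corollaries

**Corollary 1 (Low rank).** *Under Assumption 1 with $r\le\alpha$, a polynomial-time estimator satisfies, with probability at least $1-\delta$,*
$$\mathcal D(\widehat\Theta)\le\alpha^2\Big(\frac{C\alpha}{r}\Big)^{r}\frac{(m+n)L}{N}.$$
*For any $r$, if $m\ge(3\alpha)^rn$, a polynomial-time estimator attains $C\alpha^3rmL/N$ with the same probability.*

**Corollary 2 (Latent classes with arbitrary probabilities).** *Let $P\in[0,1]^{m\times n}$ have at most $k$ distinct rows, and suppose we observe Bernoulli responses with means $P_{ij}$ at $N$ uniform entries. A polynomial-time estimator $\widehat P$ satisfies, with probability at least $1-\delta-1/N$,*
$$\frac1{mn}\sum_{ij}\mathrm{KL}\big(\mathrm{Ber}(P_{ij})\,\|\,\mathrm{Ber}(\widehat P_{ij})\big)\le\frac{Ck\,(m\log N+kn)\,L\log^2N}{N}.$$

**Remark 1.** For the logistic link, the minimax risk is at least of order $r(m+n)/N$ already at $\alpha=1$, provided $r\le\min(m,n)$ and $N\ge r(m+n)$ (Klopp et al., 2015). For fixed $r$ and polylogarithmic $\alpha$, Corollary 1 is therefore optimal up to polylogarithmic factors.

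**Remark 2.** The two earlier rates correspond to $K=1$. Taking $\tau=\alpha$ gives $q=0$ and the rate $e^{O(\alpha)}r(m+n)L/N$. In Model A, taking $\tau=1$ and using $q\le1/4$ gives the square-root rate with polynomial dependence on $\alpha$.

**Remark 3.** Corollary 2 includes bipartite stochastic block models. It needs no separation between classes, no lower bound on their sizes, and no bound on the ratios of the connection probabilities.

## 4 Proof

We prove Theorem 1 and its corollaries first, and then the bound for a single rectangle on which they rest.

### 4.1 Proof of Theorem 1

The analysis of a round has two parts:

- The mismatch of the partition is bounded by a multiple of the risk of the pilot plus the clustering error.
- The risk after refitting depends on this mismatch only through its square root.

Write $S=\alpha m/\tau+Kn$.

**Lemma 2 (Partition).** *For every pilot $X$ with $\|X\|_\infty\le\alpha$,*
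$$\sum_Rd_R\le3S\qquad\text{and}\qquad\rho_{10\tau}(\Theta^*,W)\le36e^{9\tau}mn\,(\mathcal D(X)+q).$$

The proof is in Appendix A.2.

**Theorem 2 (Refitting a rectangle).** *Fix the pilot $X$ and a rectangle $R$ of its partition. Define*
$$\beta_R=t\sum_{(i,j)\in R}B(X^+_{ij},\Theta^*_{ij}),\qquad A_R=rd_RL,$$
$$Q_R=t\sum_{(i,j)\in R}\Big(\rho_{10\tau}(\Theta^*_{ij},\theta_R)+B(X_{ij},\Theta^*_{ij})\Big).$$
*With probability at least $1-(d_R+1)e^{-L}$ over the fresh observations,*
$$\beta_R\le102\,h^2\alpha A_R+32\,\alpha\sqrt{hA_RQ_R}.$$

We prove this in Section 4.3.

**Remaining steps.** In each round, condition on the earlier observations. There are at most $mn$ rectangles, and $mn(m+n+1)\le(m+n)^3$. Hence the conclusion of Theorem 2 holds for all rectangles in all $T$ rounds with probability at least $1-\delta$. We work on this event.

In a single round, $\sum_R\beta_R=N'\mathcal D(X^+)$. By Lemma 2,
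$$\sum_RA_R\le3rSL,\qquad\sum_RQ_R\le37e^{9\tau}N'(\mathcal D(X)+q).$$
Sum the bounds of Theorem 2 and apply the Cauchy–Schwarz inequality. Since $32^2\cdot3\cdot37\le2^{17}$, we get
$$\mathcal D(X^+)\le\eta+\sqrt{\eta\,(\mathcal D(X)+q)},\qquad\eta=\frac{2^{17}e^{20\tau}\alpha^2rSL}{N'}.\tag{3}$$

Since $2^T\le2\log_2N\le N$, we have $N_k\ge2^{k-T-2}N$. Thus (3) holds in round $k$ with $\eta$ replaced by $\eta_k=2^{T-k}\varepsilon$. For $0\le k\le T$, put
$$u_k=\eta_k+\sqrt{\eta_kq},\qquad y_k=\max\Big\{1,\frac{\mathcal D(X_k)}{4u_k}\Big\}.$$
Using $\eta_k\le u_k$ and $u_{k-1}\le2u_k$, we obtain
$$\mathcal D(X_k)\le u_k+\sqrt{u_k\,\mathcal D(X_{k-1})}\le u_k\big(1+\sqrt{8y_{k-1}}\big)\le4u_k\sqrt{y_{k-1}} .$$
Hence $y_k\le\sqrt{y_{k-1}}$.

It remains to bound $y_0$. In Model A, $B(0,\theta)\le|\theta|$ because $g$ takes values in $[0,1]$. In Model B, $\mathcal D(0)=\sum_{ij}p^*_{ij}\Theta^*_{ij}$. In both cases $\mathcal D(0)\le\alpha$. Since $u_0\ge\varepsilon\ge\alpha/N$, we have $y_0\le N$, and so $y_T\le N^{2^{-T}}\le2$. Therefore
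$$\mathcal D(X_T)\le8u_T=8(\varepsilon+\sqrt{\varepsilon q}).\qquad\square$$

### 4.2 Proof of the Corollaries

For Corollary 1, take $\tau=r$ and $K=\lfloor(3\alpha/r)^r\rfloor$. Example 1 gives $q=0$. Also $\alpha/r\le(3\alpha/r)^r$, and the factor $2^{22}re^{20r}$ is at most $C^r$. This proves the first bound. For the second, take $\tau=1$ and $K=\lfloor(3\alpha)^r\rfloor$, so that $q=0$ and $Kn\le m$.

For Corollary 2, clip the entries of $P$ to $[N^{-2},1-N^{-2}]$, obtaining $P'$. The samples under $P$ and $P'$ can be coupled to agree with probability at least $1-1/N$. The logit matrix of $P'$ has at most $k$ distinct rows and entries bounded by $\alpha=2\log N$. Apply Theorem 1 with $r=K=k$ and $\tau=1$, and set $\widehat P=g(\widehat\Theta)$. This gives the stated bound with $P'$ in place of $P$.

The derivative of $p\mapsto\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(\widehat P_{ij}))$ is $\operatorname{logit}(p)-\widehat\Theta_{ij}$. Undoing the clipping therefore changes each divergence by at most
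$$\int_0^{N^{-2}}\big(\log(1/p)+\alpha\big)\,dp=\frac{1+2\alpha}{N^2},$$
which is absorbed in the bound. $\square$

### 4.3 Proof of Theorem 2

We start from the Bregman form of the basic inequality for a decomposable penalty, as in Gunasekar et al. (2014). As there and in Negahban and Wainwright (2012), the entrywise constraint controls the error where curvature is unavailable. We split the noise into two parts, so that $\lambda_R$ has to dominate only the part coming from correctly placed entries. The other part is handled by Grothendieck's inequality, as in Srebro and Shraibman (2005).

We drop the subscript $R$ from $\beta,A,Q,\lambda,d$ and restrict all matrices to $R$. Let $\Delta=X^+-\Theta^*$. Call $(i,j)\in R$ *matched* if $|\Theta^*_{ij}-\theta_R|\le10\tau$. By Lemma 1(1), matched entries satisfy
$$h^{-1}w(\theta_R)\le w(\Theta^*_{ij})\le h\,w(\theta_R).\tag{4}$$

**Basic inequality.** Let $E_s=e_{i_s}e_{j_s}^\top$ if $(i_s,j_s)\in R$, and $E_s=0$ otherwise. In both models,
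$$\mathbb E\sum_s\xi_sE_s=t\,(g(\Theta^*)-\mu).$$
Put $Z=\sum_s(\xi_sE_s-\mathbb E\,\xi_sE_s)$. By (F3), $\Theta^*$ is feasible for (2). Comparing the objective at $X^+$ and at $\Theta^*$ gives
$$\beta\le\langle Z,\Delta\rangle+\lambda\big(\|\Theta^*\|_*-\|X^+\|_*\big)+1.\tag{5}$$

**Splitting the noise.** If observation $s$ falls on a matched entry, put $\xi'_s=Y_s-g(\Theta^*_{i_sj_s})$ in Model A and $\xi'_s=1$ in Model B. Otherwise put $\xi'_s=0$. Let $\xi''_s=\xi_s-\xi'_s$. Both variables lie in $[-1,1]$. Write $Z=Z'+Z''$ for the corresponding centered sums.

In both models, (4) gives, for every $(i,j)\in R$,
$$\sum_s\mathbb E\big[\xi_s'^2\,\mathbf 1\{(i_s,j_s)=(i,j)\}\big]\le th\,w(\theta_R).$$
The matrices $E_sE_s^\top$ and $E_s^\top E_s$ are diagonal, and centering decreases second moments in the semidefinite order. So the variance parameter of $Z'$ in (F1) is at most $th\,w(\theta_R)d$. Its summands have norm at most $2$. Thus, except with probability $de^{-L}$,
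$$\|Z'\|_{\rm op}\le\lambda.\tag{6}$$

For $Z''$, in Model A we have
$$\sum_s\mathbb E\big[\xi_s''^2\,\mathbf 1\{(i_s,j_s)\in R\}\big]=t\sum_{\text{unmatched}}w(\Theta^*_{ij})+t\sum_{R}\big(g(\Theta^*_{ij})-g(X_{ij})\big)^2\le Q,$$
by Lemma 1(5). In Model B only the first sum occurs, so the same bound holds.

For fixed sign vectors $a\in\{\pm1\}^I$ and $b\in\{\pm1\}^J$, the variable $a^\top Z''b$ is therefore a sum of independent centered terms, each bounded by $2$, with total variance at most $Q$. Apply the scalar form of (F1) with $\ell=2dL$ and take a union bound over the $2^d$ pairs. Except with probability $2^de^{-2dL}\le e^{-L}$,
$$\max_{a,b}\,a^\top Z''b\le2\sqrt{QdL}+3dL .$$
Since $\gamma_2(\Delta)\le2\alpha\sqrt r$, (F4) yields
$$\langle Z'',\Delta\rangle\le8\alpha\sqrt{AQ}+12\alpha A.\tag{7}$$

From now on assume (6) and (7). By (6) and (F2),
$$\langle Z',\Delta\rangle+\lambda\big(\|\Theta^*\|_*-\|X^+\|_*\big)\le2\lambda\sqrt{2r}\,\|\Delta\|_F.\tag{8}$$

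**Curvature.** We have $\|\Delta\|_\infty\le2\alpha$. On a matched entry, (4) and Lemma 1(2) give
$$w(\theta_R)\Delta_{ij}^2\le h(2+2\alpha)\,B(X^+_{ij},\Theta^*_{ij})\le4h\alpha\,B(X^+_{ij},\Theta^*_{ij}).$$
On an unmatched entry,
$$w(\theta_R)\Delta_{ij}^2\le4\alpha^2\rho_{10\tau}(\Theta^*_{ij},\theta_R).$$
Summing over the rectangle,
$$t\,w(\theta_R)\|\Delta\|_F^2\le4h\alpha\beta+4\alpha^2Q.\tag{9}$$

We use (9) for the first term of $\lambda$. For the second term we use $\|\Delta\|_F\le2\alpha\sqrt{|I||J|}\le\alpha d$. This gives
$$2\lambda\sqrt{2r}\,\|\Delta\|_F\le8h\sqrt{\alpha A\beta}+8\alpha\sqrt{hAQ}+6\alpha A.\tag{10}$$
Combining (5), (7), (8) and (10), and using $1\le\alpha A$, we find
$$\beta\le8h\sqrt{\alpha A\beta}+16\alpha\sqrt{hAQ}+19\alpha A .$$
The first term is at most $\beta/2+32h^2\alpha A$. Rearranging proves the theorem. $\square$

## 5 Comparison with Nuclear Norm Regularization

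Consider the logistic model with $m=n=d$ even, $N=d^2$ and $\alpha=3\log d$. Let $\Theta^*$ equal $0$ on the top half of the rows and $-\alpha$ on the bottom half. This matrix has rank one. Corollary 1 with $\delta=1/d$ gives risk $O(\log^4d/d)$.

Let $\mathcal L(\Theta)=\sum_s\big(G(\Theta_{i_sj_s})-Y_s\Theta_{i_sj_s}\big)$ be the negative log-likelihood.

**Proposition 1.** *With probability tending to one, the following holds simultaneously for all $\lambda\ge0$. Every minimizer $\widetilde\Theta$ of $\mathcal L(\Theta)+\lambda\|\Theta\|_*$ over $\|\Theta\|_\infty\le\alpha$ satisfies*
$$\mathcal D(\widetilde\Theta)\ge\frac{c}{\sqrt d\,\log^3d}.$$

By Lagrange duality, this also covers a nuclear norm constraint of any positive radius.

**Proof.** Each of the following events has probability tending to one.

- All responses in the bottom half are $0$. Each equals $1$ with probability at most $d^{-3}$.
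- No entry is sampled more than $\log d$ times. A given entry is sampled at least $k$ times with probability at most $1/k!$.
- At least $d^2/10$ top entries are sampled exactly once. Their expected number is at least $d^2/(2e)$, and the bounded differences inequality applies.

Assume all three, and assume $\mathcal D(\widetilde\Theta)\le1/200$, since otherwise there is nothing to prove. Optimality gives
$$\nabla\mathcal L(\widetilde\Theta)+\lambda V+H=0.\tag{11}$$
Here $V$ is a subgradient of the nuclear norm at $\widetilde\Theta$. The matrix $H$ vanishes where $|\widetilde\Theta_{ij}|<\alpha$ and satisfies $H_{ij}\widetilde\Theta_{ij}\ge0$ everywhere.

*The top half forces $\lambda$ to be large.* We have $B(x,0)=\log\cosh(x/2)>0.12$ for $|x|\ge1$. So fewer than $d^2/20$ top entries have $|\widetilde\Theta_{ij}|\ge1$. Hence at least $d^2/20$ entries are sampled exactly once and have $|\widetilde\Theta_{ij}|<1$. On these entries $H$ vanishes and the gradient has absolute value at least $g(-1)>1/4$. Since $\|V\|_F^2\le d$, (11) gives $\lambda^2d\ge d^2/320$. Thus $\lambda\ge\sqrt d/18$.

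*A large $\lambda$ biases the bottom half.* Let $F=\sum_{\text{bottom}}g(\widetilde\Theta_{ij})$. For Bernoulli distributions with means $p$ and $p'$,
$$\mathrm{KL}(p\|p')\ge(\sqrt{p'}-\sqrt p)^2\ge p'/2-p .$$
Therefore
$$F\le2d^2\,\mathcal D(\widetilde\Theta)+1/d.\tag{12}$$
At most $4F$ bottom entries exceed $-1$, and $4F\le d^2/4$ for large $d$. If $\Pi$ is the coordinate projection onto the bottom rows, it follows that $\|\Pi\widetilde\Theta\|_F^2\ge d^2/4$.

Every nuclear norm subgradient satisfies $\widetilde\Theta V^\top=(\widetilde\Theta\widetilde\Theta^\top)^{1/2}$. Since $\|\widetilde\Theta\|_{\rm op}\le\alpha d$,
$$\langle V,\Pi\widetilde\Theta\rangle=\operatorname{tr}\big(\Pi(\widetilde\Theta\widetilde\Theta^\top)^{1/2}\big)\ge\frac{\|\Pi\widetilde\Theta\|_F^2}{\|\widetilde\Theta\|_{\rm op}}\ge\frac d{4\alpha}.$$
Take the inner product of (11) with $\Pi\widetilde\Theta$. The term involving $H$ is nonnegative, so the first two events give
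$$\frac{\lambda d}{4\alpha}\le-\langle\nabla\mathcal L(\widetilde\Theta),\Pi\widetilde\Theta\rangle\le\alpha F\log d .$$
Thus $F\ge d^{3/2}/(72\alpha^2\log d)$, and (12) completes the proof. $\square$

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Part 1 follows by integrating $|(\log w)'|\le1$.

For part 2, let $a=|x-\theta|$. Taylor's formula and part 1 give
$$B(x,\theta)\ge w(\theta)\int_0^a(a-s)e^{-s}\,ds=w(\theta)(e^{-a}-1+a)\ge w(\theta)\frac{a^2}{2+a}.$$
The last inequality is equivalent to $(2+a)e^{-a}-2+a\ge0$. This function vanishes at $0$ and has derivative $1-(1+a)e^{-a}\ge0$.

For part 3 we may assume $a>1$. Part 2 then gives $w(\theta)\le3B(x,\theta)$. Measuring the integration variable from $x$ instead of $\theta$ gives
$$B(x,\theta)\ge w(x)\int_0^1se^{-s}\,ds=(1-2/e)\,w(x)\ge w(x)/4 .$$

For part 4 we may assume $|x-z|>u+v$. Then $|x-y|>u$ or $|y-z|>v$. If both hold, then $w(x)\le\rho_u(x,y)$ and $w(z)\le\rho_v(y,z)$. If only the first holds, then $w(x)\le\rho_u(x,y)$ and $w(z)\le e^vw(y)\le e^v\rho_u(x,y)$. The remaining case is symmetric.

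For part 5, the means of two distributions on $[0,1]$ differ by at most their total variation distance. The claim follows from Pinsker's inequality. $\square$

### A.2 Proof of Lemma 2

**Size of the partition.** By Markov's inequality,
$$\sum_{i'\in\mathcal N_i}y_{i'}\ge\sum_{i'\in\mathcal N_i}x_{ii'}\ge\tfrac12 .$$
The sets $\mathcal N_i$ of the centers are disjoint, so there are at most $2K$ centers. The entries of $W$ take at most $2\alpha/\tau+1\le3\alpha/\tau$ values. Hence each row meets at most $3\alpha/\tau$ rectangles, and each column meets at most $2K$. This gives $\sum_Rd_R\le3S$.

**Value of the linear program.** Let $M$ have at most $K$ distinct rows, and put $q_M=\rho_\tau(\Theta^*,M)/(mn)$. By Lemma 1(3), $\rho_\tau(X,\Theta^*)\le4mn\,\mathcal D(X)$. By Lemma 1(4),
$$\rho_{2\tau}(X,M)\le U:=e^\tau mn\,(4\mathcal D(X)+q_M).$$
Group the row indices according to their row in $M$. In each group choose an index $i_0$ minimizing $\rho_{2\tau}(X^{(i)},M^{(i)})$. For every $i$ in that group, Lemma 1(4) gives
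$$c_{ii_0}\le2e^{2\tau}\rho_{2\tau}(X^{(i)},M^{(i)}).$$
These choices define a feasible point of (1). Hence $\sum_i\bar c_i\le2e^{2\tau}U$.

**Cost of rounding.** If $i$ is not a center, then $\mathcal N_i$ and $\mathcal N_{\kappa(i)}$ share an element, and $\bar c_{\kappa(i)}\le\bar c_i$. By Lemma 1(4),
$$\rho_{8\tau}(X^{(i)},X^{(\kappa(i))})\le e^{4\tau}(2\bar c_i+2\bar c_{\kappa(i)})\le4e^{4\tau}\bar c_i .$$
For a center the left side is zero. Rounding moves each entry by at most $\tau$, so $\rho_\tau(X^{(\kappa(i))},W^{(i)})=0$. Applying Lemma 1(4) again and summing over $i$ gives $\rho_{9\tau}(X,W)\le8e^{7\tau}U$. A final application gives
$$\rho_{10\tau}(\Theta^*,W)\le e^{9\tau}\rho_\tau(\Theta^*,X)+e^\tau\rho_{9\tau}(X,W)\le e^{9\tau}mn\,(36\mathcal D(X)+8q_M).$$
The matrix $W$ does not depend on $M$, so we may take the infimum over $M$. $\square$

### A.3 Standard Inequalities

**(F1) Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Let $S_s$ be independent centered $d_1\times d_2$ matrices with $\|S_s\|_{\rm op}\le b$. Suppose that $\sum_s\mathbb E\,S_sS_s^\top$ and $\sum_s\mathbb E\,S_s^\top S_s$ have spectral norm at most $v$. For every $\ell>0$, with probability at least $1-(d_1+d_2)e^{-\ell}$,
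$$\Big\|\sum_sS_s\Big\|_{\rm op}\le\sqrt{2v\ell}+\tfrac23b\ell .$$
For scalar summands, $\sum_sS_s$ satisfies the same upper bound with probability at least $1-e^{-\ell}$.

**(F2) Decomposability** (Negahban et al., 2012). If $\operatorname{rank}(\Theta)\le r$, then for every $\Delta$,
$$\|\Delta\|_*+\|\Theta\|_*-\|\Theta+\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_F .$$
To see this, let $\Delta_2$ be the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\Theta$, and let $\Delta_1=\Delta-\Delta_2$. Then $\|\Theta+\Delta_2\|_*=\|\Theta\|_*+\|\Delta_2\|_*$, so the left side is at most $2\|\Delta_1\|_*$. Moreover, $\operatorname{rank}(\Delta_1)\le2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$.

**(F3) Rank and the factorization norm** (Foygel and Srebro, 2011, Lemma 1). Every matrix satisfies $\gamma_2(M)\le\sqrt{\operatorname{rank}(M)}\,\|M\|_\infty$.

**(F4) Grothendieck's inequality** (see Srebro and Shraibman, 2005). For real matrices $Z$ and $M$ of the same shape,
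$$\langle Z,M\rangle\le2\,\gamma_2(M)\max_{a,b}\,a^\top Zb,$$
where the maximum is over sign vectors $a$ and $b$.
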